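# The Optimal Order of Evaluation Density for Triangulations in Fixed Point Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simplicial fixed point algorithm that stores its labels evaluates the function once at each distinct vertex it meets. Along a straight line of random position and direction, the standard triangulations of $R^n$ require on the order of $n^2$ evaluations per Euclidean mesh length. We show that the least possible order is $n^{3/2}$. A periodic triangulation with integer vertices attains this bound in every direction, while its average number of pivots remains $O(n^2)$. Up to a factor $(\log n)^{3/2}$, the same order is attainable with vertices in any set that comes within a bounded distance of every point. The $n^{3/2}$ bound extends to smooth regular homotopy paths, in expectation over a random shift and as the mesh tends to zero.

## 1. Introduction

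We study the problem

$$\min\ \operatorname{mesh}(T)\cdot\nu(T) \tag{1.1}$$

$$T \text{ a triangulation of } R^n \text{ of finite mesh, with vertices in } X. \tag{1.2}$$

Here $X\subset R^n$ is given, and not every point of $X$ has to be a vertex. The mesh is the supremum of the Euclidean diameters of the simplexes. The *evaluation density* $\nu(T)$ is the number of distinct vertices, per unit length, of the simplexes met by a long straight segment, averaged over its position and direction. An algorithm that stores its labels makes one function evaluation at each such vertex. Thus (1.1) is the price, in evaluations, of advancing by one mesh length.

Saigal [13] applies fixed point algorithms to nonlinear programs whose functions may be given only on a discrete set $X$, such as the integer grid. He tabulates function evaluations and simplexes separately. He also reports that the evaluations grow like $n^2$, as predicted in [12] and by Todd [14]. We ask whether this growth belongs to the method or only to the triangulations in use.

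Our main result is that the optimal value of (1.1-2) has the exact order $n^{3/2}$, both for $X=R^n$ and for $X=Z^n$ (Theorems 2.1 and 5.2). If $X$ is any set within a bounded distance of every point, the optimal value is $O(n^{3/2}(\log n)^{3/2})$ (Theorem 5.3). We do not lower the order of the number of pivots. The saving arises because the same vertices leave and return many times.

We lift each point of $X$ to a random height and take the lower convex hull. The expected number of distinct vertices along a segment then equals the expected mass of the upper envelope of a family of Gaussian-shaped functions. We control this envelope one scale at a time, using the convexity of the lifted surface.

Counting along straight lines is the measure of efficiency introduced by Todd [14], and Eaves and Yorke [5] identified its average with a surface density. Improved triangulations were studied by van der Laan and Talman [10], Eaves [3], Dang [2], and Todd and Tunçel [15]. To our knowledge, no order below $n^2$ has been obtained for either the average number of pivots or the average number of evaluations. Our random triangulation is a discrete version of the Gaussian–Delaunay tessellation of Gusakova, Kabluchko and Thäle [7], and Lemma 3.1 is the counterpart of their formula for its cells. Lemma 3.4 is an identity of the type of Efron [6], and Lemma 4.1 uses the change of measure for stopping sets found in Zuyev [16]. A comparable saving of $\sqrt n$ by random round cells was obtained by Kindler, O'Donnell, Rao and Wigderson [8], for tilings whose cells need not be simplexes.

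Section 2 defines the cost and proves the lower bound. Section 3 analyzes the random triangulation of a periodic set, and section 4 sharpens the analysis for the integers. Section 5 produces deterministic triangulations of bounded mesh. Section 6 applies the result to smooth nonlinear programs, and section 7 discusses computation and the questions left open.

## 2. The Algorithms and Their Cost

Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, and $B$ is the closed unit ball. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. A simplex is a closed $n$-simplex. A triangulation is a locally finite covering of $R^n$ by simplexes, any two of which meet in a common face or not at all.

Given a map $H:R^n\to R^{n-1}$, a simplicial algorithm labels each vertex $v$ by $H(v)$ and follows a path of zeros of the piecewise linear interpolant; see Eaves and Scarf [4]. Each pivot replaces one vertex. It requires an evaluation of $H$ only if the new vertex has not been seen before.

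For a set $S$, let $N(S)$ be the number of simplexes of $T$ that meet $S$, and let $V(S)$ be the number of distinct vertices of these simplexes. For a unit vector $d$, and with $L$ and $R$ positive integers, put

$$\bar V(d,L)=\limsup_{R\to\infty}\ (2R)^{-n}\int_{[-R,R]^n}V([x,x+Ld])\,dx .$$

This is nondecreasing and subadditive in $L$. Hence the limit

$$\nu(T,d)=\lim_{L\to\infty}\bar V(d,L)/L\ \le\ \bar V(d,1) \tag{2.1}$$

exists. We let $\nu(T)$ be its mean over the unit sphere. Replacing $V$ by $N$ gives the pivot density $\mu(T,d)$, which is the directional density of [14].

Storing labels saves nothing along a line in the standard triangulations $K_1$ and $J_1$, or in their affine images. Indeed, these are cut out by hyperplanes. The *star* of a vertex $v$, the union of the simplexes containing it, is the intersection of the half spaces that contain $v$ and are bounded by those hyperplanes which miss $v$. A line that leaves a star therefore never returns, and $\nu=\mu$. For $K_1$ the hyperplanes are $x_i\in Z$ and $x_i-x_j\in Z$, so

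$$\nu(K_1,d)=\sum_i|d_i|+\sum_{i<j}|d_i-d_j|,\qquad \operatorname{mesh}(K_1)\,\nu(K_1)\sim n^2/\sqrt\pi .$$

The average for $J_1$ is the same.

**Theorem 2.1:** Every triangulation $T$ of mesh $\delta<\infty$ satisfies

$$\delta\,\nu(T)\ \ge\ (n+1)\sqrt{n/(2\pi e)}.$$

**Proof:**

Let $d_1,\dots,d_n$ be an orthonormal basis, and let $\Pi_j$ be the orthogonal projection along $d_j$. The star $S_v$ lies in a ball of radius $\delta$, so $(\operatorname{vol}S_v)^{1/n}\le\delta\sqrt{2\pi e/n}$. The Loomis–Whitney inequality [11] states that $\prod_j\operatorname{vol}_{n-1}(\Pi_jS_v)\ge(\operatorname{vol}S_v)^{n-1}$. Hence

$$\frac1n\sum_j\operatorname{vol}_{n-1}(\Pi_jS_v)\ \ge\ (\operatorname{vol}S_v)^{1-1/n}\ \ge\ \frac{\operatorname{vol}S_v}{\delta}\sqrt{\frac n{2\pi e}} .$$

The vertex $v$ is counted in $V([x,x+Ld_j])$ exactly when $x\in S_v-[0,L]d_j$. This set has volume at least $L\operatorname{vol}_{n-1}(\Pi_jS_v)$, and it lies in $[-R,R]^n$ if $\|v\|_\infty\le R-L-\delta$. The stars of such vertices cover the cube of half width $R-L-2\delta$ at least $n+1$ times. Summing over them, and letting first $R$ and then $L$ tend to infinity, gives

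$$\frac1n\sum_j\nu(T,d_j)\ \ge\ \frac{n+1}{\delta}\sqrt{\frac n{2\pi e}} .$$

Now average over all orthonormal bases. ∎

## 3. Random Triangulations of Periodic Sets

In this section $X$ is a nonempty locally finite set, invariant under $PZ^n$ for some $P>0$, and $Q=[0,P)^n$. Give the points $v\in X$ independent *weights* $\xi_v$, exponential with mean one, and heights

$$h_v=|v|^2/2+\log\xi_v .$$

Let $F$ be the largest convex function with $F(v)\le h_v$ on $X$. By the Borel–Cantelli lemma, almost surely $h_v\ge|v|^2/4$ for all but finitely many $v$. Thus $F$ is piecewise linear, with a locally finite family of bounded cells. Almost surely no affine function agrees with $h$ at $n+2$ points, so the cells form a triangulation $T$. Its mesh need not be finite; we correct this in section 5.

For any simplex $\sigma$ with vertices in $X$, let $A_\sigma$ be the affine function that agrees with $h$ on its vertex set $\operatorname{vert}\sigma$. Put

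$$f_\sigma(v)=\exp\big(A_\sigma(v)-|v|^2/2\big),\qquad Z_\sigma=\sum_{v\in X}f_\sigma(v),\qquad\theta_\sigma=\nabla A_\sigma .$$

Then $f_\sigma=Z_\sigma p_{\theta_\sigma}$, where $p_\theta$ is the probability distribution on $X$ proportional to $\exp(-|v-\theta|^2/2)$. We have $\xi_v=f_\sigma(v)$ on $\operatorname{vert}\sigma$, and almost surely

$$\sigma\in T\iff \xi_v>f_\sigma(v)\ \text{ for all } v\in X\setminus\operatorname{vert}\sigma. \tag{3.1}$$

Call a point *generic* if it lies on no hyperplane spanned by points of $X$. A generic $y$ is interior to a unique simplex $\sigma(y)\in T$. We write $A_y,f_y,Z_y,\theta_y$ for the data of this simplex.

Finally, $d$ is a fixed unit vector, and $x$ is uniform in $Q$ and independent of the weights. The law of the pair $(\xi,\,x+td)$, taken modulo simultaneous translations by $PZ^n$, does not depend on $t$. We refer to this as *stationarity*.

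### 3.1 A Single Simplex

Let $E_\theta$ denote expectation in the following experiment. The points $v^0,\dots,v^n$ are independent with law $p_\theta$, and $\sigma$ is their convex hull. The determinant with columns $(1,v^i)$ is $\Delta$, and $y$ is uniform in $\sigma$. Outcomes with $\Delta=0$ contribute zero below.

**Lemma 3.1:** Let $\varphi(\sigma,\theta,y,z)\ge0$ be measurable, and unchanged when $\sigma,\theta,y$ are translated by the same vector of $PZ^n$. Then

$$E\,\varphi(\sigma(x),\theta_x,x,Z_x)=\frac{P^{-n}}{(n+1)!}\int_Q\int_0^\infty E_\theta\big[\Delta^2\varphi(\sigma,\theta,y,z)\big]\frac{z^ne^{-z}}{n!}\,dz\,d\theta .$$

**Proof:**

Fix $\sigma$, and write $A_\sigma(v)=\alpha+\langle\theta,v\rangle$. The height $h_v$ has density $f_\sigma(v)e^{-f_\sigma(v)}$ at $A_\sigma(v)$, and exceeds this value with probability $e^{-f_\sigma(v)}$. The map from $(\alpha,\theta)$ to the heights of the vertices has Jacobian $|\Delta|$. For fixed $\theta$ we have $d\alpha=dz/z$, where $z=Z_\sigma$. By (3.1),

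$$\Pr(\sigma\in T,\ Z_\sigma\in dz,\ \theta_\sigma\in d\theta)=|\Delta|\,z^ne^{-z}\prod_{v\in\operatorname{vert}\sigma}p_\theta(v)\,dz\,d\theta . \tag{3.2}$$

Multiply by $P^{-n}\int_{\sigma\cap Q}\varphi\,dy$, integrate, and sum over $\sigma$. By periodicity, the ranges $\theta\in R^n$, $y\in\sigma\cap Q$ may be replaced by $\theta\in Q$, $y\in\sigma$. The result follows because $\operatorname{vol}\sigma=|\Delta|/n!$ and the vertices of $\sigma$ have $(n+1)!$ orderings. ∎

**Lemma 3.2:** Let $\lambda_0,\dots,\lambda_n$ be the barycentric coordinate functions of $\sigma(x)$, in random order. Then:

(a) $Z_x$ has the gamma density $z^ne^{-z}/n!$;

(b) $(\lambda_0(x),\dots,\lambda_n(x))$ is uniform on the standard simplex;

(c) $E|\theta_x-x|<\infty$;

(d) $E\sum_i\langle\nabla\lambda_i,d\rangle^2\le1$.

**Proof:**

Parts (a) and (b) can be read from Lemma 3.1. For (c), use $|\theta-y|\le\max_i|v^i-\theta|$ and the fact that each moment of $p_\theta$ is bounded for $\theta\in Q$.

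For (d), take orthonormal coordinates in which $d$ is the last basis vector. By Cramer's rule, $\langle\nabla\lambda_i,d\rangle=\Delta_i/\Delta$, where $\Delta_i$ is $\Delta$ with column $i$ replaced by $(0,d)$. For independent copies of a random vector $w\in R^k$, expansion of the determinant gives

$$E\det(w^1,\dots,w^k)^2=k!\det E[ww^{T}].$$

Hence $E_\theta\Delta_i^2=n!\,G(\theta)$, where $G(\theta)$ is the determinant of the covariance of the first $n-1$ coordinates under $p_\theta$. By Lemma 3.1, the expectation in (d) is at most $P^{-n}\int_QG$.

The covariance of $p_\theta$ is the Jacobian of its mean $m(\theta)$, and $m(\theta)-\theta$ is smooth and periodic. The form

$$G\,d\theta_1\wedge\dots\wedge d\theta_n=dm_1\wedge\dots\wedge dm_{n-1}\wedge d\theta_n$$

therefore differs from the volume form of the torus $R^n/PZ^n$ by an exact form. So $P^{-n}\int_QG=1$. ∎

### 3.2 A Segment

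Almost surely the segment $[x,x+d]$ has generic endpoints and avoids all faces of dimension at most $n-2$. The simplexes it meets then form a sequence, in which each simplex after the first has exactly one vertex not in its predecessor.

**Lemma 3.3:** $E\,N([x,x+d])\le1+n\sqrt{n+1}/2$. The expected number of simplexes which the segment enters, and which its line cuts in a chord of length at most $\tau$, is at most $n^2(n+1)\tau/4$.

**Proof:**

For a simplex $\sigma$ put $\beta=\frac12\sum_i|\langle\nabla\lambda_i,d\rangle|$. For $0\le u\le1/\beta$, the set $\sigma\cap(\sigma-ud)$ is a homothetic copy of $\sigma$ with ratio $1-u\beta$. Its volume is also the integral of $(\text{chord length}-u)_+$ over the lines parallel to $d$. Differentiating in $u$ shows that the lines with a chord longer than $u$ have measure

$$n\beta(1-u\beta)_+^{n-1}\operatorname{vol}\sigma .$$

So the points $y$ for which $[y,y+d]$ enters $\sigma$ have volume $n\beta\operatorname{vol}\sigma$. Those for which it does so with a chord of length at most $\tau$ have volume at most $n^2\beta^2\tau\operatorname{vol}\sigma$.

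In the proof of Lemma 3.1, let $y$ range over one of these sets in place of $\sigma$. The two expected counts are then $E[n\beta]$ and at most $E[n^2\beta^2\tau]$, with $\beta$ evaluated at $\sigma(x)$. By Lemma 3.2(d) and the Cauchy–Schwarz inequality, $E\beta^2\le(n+1)/4$. ∎

For generic points $a$ and $b$, define the *slack* of $v$ at $a$ by

$$r_v=h_v-A_a(v)=\log\big(\xi_v/f_a(v)\big)\ge0 .$$

The next lemma converts counts of vertices into sums of the functions $f_y$.

**Lemma 3.4:** For fixed generic points $y_1,\dots,y_k,a,b$ and $\gamma>0$,

$$E\,V(\{y_1,\dots,y_k\})=E\sum_v\max_jf_{y_j}(v), \tag{3.3}$$

$$E\,\#\{v\in\operatorname{vert}\sigma(b):r_v>\gamma\}=E\sum_v\big(f_b(v)-e^\gamma f_a(v)\big)_+ . \tag{3.4}$$

**Proof:**

Fix $v$ and condition on all the other weights. Let $M_y$ be the value that $f_y(v)$ would have for the triangulation built from $X\setminus\{v\}$.

If $\xi_v>M_y$, the simplex containing $y$ in that triangulation also belongs to $T$, by (3.1). If $\xi_v<M_y$, it does not. In that case $v$ must be a vertex of $\sigma(y)$, since a simplex of $T$ without the vertex $v$ belongs to both triangulations. Thus, almost surely,

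$$f_y(v)=\min(\xi_v,M_y),\qquad v\in\operatorname{vert}\sigma(y)\iff\xi_v<M_y .$$

For an exponential variable $\xi$ and constants $M,M'\ge0$,

$$\Pr(M'<\xi<M)=E\big(\min(\xi,M)-M'\big)_+ .$$

For (3.3), take $M'=0$ and $M=\max_jM_{y_j}$. For (3.4), take $M'=e^\gamma M_a$ and $M=M_b$, noting that $v$ contributes zero to both sides when $\xi_v\le M_a$. Then sum over $v$. ∎

Put $K=\lceil2\log_2n\rceil$, so that $n^{-2}/2<2^{-K}\le n^{-2}$, and define

$$J(\tau,\gamma)=E\sum_v\big(f_{x+\tau d}(v)-e^\gamma f_x(v)\big)_+ .$$

**Lemma 3.5:** For any positive $\gamma_0,\dots,\gamma_K$,

$$E\,V([x,x+d])\le\frac{n+1}4+e^{\gamma_0+\dots+\gamma_K}\Big(n+1+\sum_{k=0}^K2^kJ(2^{-k},\gamma_k)\Big).$$

**Proof:**

Let $Y_k=\{x+j2^{-k}d:0\le j\le2^k\}$, and let $Y_{-1}=\{x\}$. A vertex counted in $V([x,x+d])$ but not in $V(Y_K)$ first appears in a simplex whose chord has length at most $2^{-K}$. Each such simplex brings at most one new vertex. By Lemma 3.3, these vertices number at most $(n+1)/4$ in expectation.

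Let $U_k(v)=\max_{y\in Y_k}f_y(v)$. Each of the at most $2^k$ points $b\in Y_k\setminus Y_{k-1}$ has $b-2^{-k}d\in Y_{k-1}$. Hence

$$U_k\le e^{\gamma_k}U_{k-1}+\sum_{b\in Y_k\setminus Y_{k-1}}\big(f_b-e^{\gamma_k}f_{b-2^{-k}d}\big)_+ .$$

Sum over $v$, take expectations using stationarity, and iterate. We have $E\sum_vU_{-1}(v)=EZ_x=n+1$, and $E\sum_vU_K(v)=EV(Y_K)$ by (3.3). ∎

From now on $a=x$ and $b=x+\tau d$. Let $\lambda_v$ be the barycentric coordinate of $b$ at the vertex $v$ of $\sigma(b)$.

**Lemma 3.6:** The quantity $D=\sum_{v\in\operatorname{vert}\sigma(b)}\lambda_vr_v$ satisfies $ED\le\tau^2$.

**Proof:**

We have $D=A_b(b)-A_a(b)$. Convexity of $F$ gives $A_a(a)-A_b(a)\ge0$. Adding the two,

$$D\le\langle\theta_b-\theta_a,\,b-a\rangle=\tau^2+\tau\big\langle(\theta_b-b)-(\theta_a-a),\,d\big\rangle .$$

The last term has mean zero, by stationarity and Lemma 3.2(c). ∎

**Theorem 3.7:** For every periodic $X$ as above, $E\,V([x,x+d])\le Cn(\log n)^{3/2}$.

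**Proof:**

Let $u>0$. By Lemma 3.2(b), the expected number of vertices of $\sigma(b)$ with $\lambda_v\le u/n$ is at most $(n+1)u$. Every other vertex with $r_v>\gamma$ contributes at least $u\gamma/n$ to $D$. By (3.4) and Lemma 3.6,

$$J(\tau,\gamma)\le(n+1)u+\frac{n\tau^2}{u\gamma}.$$

The choice $u=\tau/\sqrt\gamma$ gives $J(\tau,\gamma)\le2(n+1)\tau/\sqrt\gamma$. Apply Lemma 3.5 with every $\gamma_k=1/(K+1)$. ∎

## 4. The Grid of Integers

In Theorem 3.7 each scale makes the same contribution. We now show that for $X=Z^n$ the contributions decrease geometrically. Put

$$m=\#\big(\operatorname{vert}\sigma(b)\setminus\operatorname{vert}\sigma(a)\big),\qquad W=\sum_v\big(f_b(v)-f_a(v)\big)_+ .$$

The first lemma says that $f$ is unlikely to change much unless many vertices change.

**Lemma 4.1:** Given $x$, $\sigma(a)$ and $f_a$, the variables $\zeta_v=\xi_v-f_a(v)$, for $v\notin\operatorname{vert}\sigma(a)$, are independent and exponential with mean one. Moreover,

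$$E\big[2^{-m}e^{W/2}\big]\le1 .$$

The same holds with $a$ and $b$ interchanged.

**Proof:**

The first statement follows from (3.1) and the lack of memory of the exponential law.

Keep this conditioning, but give the $\zeta_v$ an arbitrary common rate $\kappa$. Consider a simplex $\sigma$ with vertices in $X$ that contains $b$, and let $S=\operatorname{vert}\sigma\setminus\operatorname{vert}\sigma(a)$. The variables $\zeta_S=(\zeta_v)_{v\in S}$ determine $f_\sigma$. They therefore determine the values of $m$ and $W$ on the event $\sigma(b)=\sigma$.

Let $\chi$ be the indicator that $f_\sigma<f_a$ on $\operatorname{vert}\sigma(a)\setminus\operatorname{vert}\sigma$. On $S$ we have $\zeta_v=f_\sigma(v)-f_a(v)$. Outside the two vertex sets, (3.1) requires $\zeta_v>f_\sigma(v)-f_a(v)$. Thus the probability that $\sigma$ satisfies the inequalities in (3.1) and that $\zeta_S\in d\zeta$ is

$$\kappa^me^{-\kappa W}\chi\,d\zeta .$$

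These events are disjoint for different $\sigma$, since $b$ is generic. Using first $\kappa=1$ and then $\kappa=1/2$, the conditional expectation of $2^{-m}e^{W/2}$ is

$$\sum_\sigma\int2^{-m}e^{-W/2}\chi\,d\zeta\ \le\ 1 .$$

The argument is symmetric in $a$ and $b$. ∎

**Lemma 4.2:** If $X=Z^n$ and $n^{-2}/2\le\tau\le1$, then $J(\tau,\tau^{1/24})\le Cn\tau^{3/2}$.

**Proof:**

Since $J\le EZ_b=n+1$, we may assume that $\tau$ is below a small absolute constant. Put $u=\tau^{1/6}$. Then $nu\ge\tau^{-1/3}/\sqrt2$, so a probability bounded by $Ce^{-cnu}$ is $O(\tau^{3/2})$.

*Step 1. A good event.* Consider the following conditions:

(i) $Z_a$ and $Z_b$ lie in $[n/2,2n]$;

(ii) $D\le u^3$;

(iii) at most $10nu$ vertices of $\sigma(b)$ have $\lambda_v\le u/n$;

(iv) at most $10nu$ points $v\notin\operatorname{vert}\sigma(a)$ have $r_v\le u$;

(v) $\sum_v|f_a(v)-f_b(v)|\le4m\log2+4nu$.

We claim that all five hold except with probability $C\tau^{3/2}$.

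Condition (i) fails with probability at most $Ce^{-cn}$, by Lemma 3.2(a). Condition (ii) fails with probability at most $\tau^2/u^3=\tau^{3/2}$, by Lemma 3.6.

A sum of independent indicators with mean at most $4nu$ exceeds $10nu$ with probability at most $\exp(4(e-1)nu-10nu)\le e^{-nu}$. For (iii), represent the $\lambda_v$ as $n+1$ independent exponential variables divided by their sum. The sum is at most $2n$ except with probability $Ce^{-cn}$. In that case $\lambda_v\le u/n$ forces the corresponding variable to be at most $2u$, and the expected number of variables this small is at most $4nu$.

For (iv), note that $r_v\le u$ implies $\zeta_v\le2uf_a(v)$. By Lemma 4.1, the latter events are conditionally independent. Their expected number is at most $2uZ_a$, which is at most $4nu$ when $Z_a\le2n$.

For (v), Lemma 4.1 and Markov's inequality give $\Pr(W>2m\log2+2nu)\le e^{-nu}$. Interchanging $a$ and $b$ leaves $m$ unchanged and bounds the negative part of $f_b-f_a$. This proves the claim.

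*Step 2. On the good event, $f_a$ and $f_b$ have close parameters.* A vertex of $\sigma(b)$ with $\lambda_v>u/n$ and $r_v>u$ contributes more than $u^2/n$ to $D$. So (ii)–(iv) give $m\le21nu$, and (v) gives $\sum_v|f_a-f_b|\le64nu$. Write $p_a=f_a/Z_a$ and $p_b=f_b/Z_b$. By (i),

$$|\log(Z_b/Z_a)|\le128u,\qquad\sum_v|p_a(v)-p_b(v)|\le256u .$$

Let $\Lambda(\theta)=\log\sum_v\exp(\langle\theta,v\rangle-|v|^2/2)$. Its Hessian is the covariance of $p_\theta$. For $X=Z^n$ this matrix is diagonal, and each diagonal entry is a fixed positive, continuous, periodic function of one coordinate. Hence $cI\le\nabla^2\Lambda\le CI$. With $\omega=\theta_b-\theta_a$,

$$1-128u\le\sum_v\sqrt{p_a(v)p_b(v)}=\exp\Big(\Lambda\big(\tfrac{\theta_a+\theta_b}2\big)-\tfrac{\Lambda(\theta_a)+\Lambda(\theta_b)}2\Big)\le e^{-c|\omega|^2}.$$

As $u$ is small, $|\omega|^2\le Cu$.

*Step 3. The excess.* Put $q=u^{-1/2}$ and $\gamma=u^{1/4}=\tau^{1/24}$. In the Taylor expansion about $\theta_b$ of the following expression, the constant and linear terms cancel:

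$$\log\sum_vp_b\Big(\frac{p_b}{p_a}\Big)^q=\Lambda(\theta_b+q\omega)-(1+q)\Lambda(\theta_b)+q\Lambda(\theta_a).$$

On the good event it is therefore at most $C(q^2+q)|\omega|^2\le C$. Also $(Z_b/Z_a)^q\le C$. Hence, on the good event,

$$\sum_v(f_b-e^\gamma f_a)_+\le e^{-q\gamma}\sum_vf_b\Big(\frac{f_b}{f_a}\Big)^q\le Cn\exp(-\tau^{-1/24})\le Cn\tau^{3/2}.$$

Off the good event, bound the sum by $Z_b$. This contributes at most $2n\cdot C\tau^{3/2}+E[Z_b;\,Z_b>2n]$ to the expectation, and the last term is at most $Cne^{-cn}$. ∎

**Theorem 4.3:** If $X=Z^n$, then $E\,V([x,x+d])\le Cn$ for every unit vector $d$.

**Proof:**

Apply Lemma 3.5 with $\gamma_k=2^{-k/24}$. The sum of the $\gamma_k$ is bounded independently of $n$, and Lemma 4.2 gives $2^kJ(2^{-k},\gamma_k)\le Cn2^{-k/2}$. ∎

## 5. Triangulations of Bounded Mesh

We now confine the weights to the interval $\mathcal I=[e^{-8n},e^{8n}]$. Suppose that

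(5.1) every point of $R^n$ is within distance $\sqrt n$ of $X$;

(5.2) $\sum_{v\in X}\exp(-|v-\theta|^2/8)\le11^n$ for every $\theta$.

Let $T'$ be the subdivision obtained as in section 3 from weights $\xi'_v\in\mathcal I$, and let $V'$ and $N'$ be its counts. By *truncated weights* we mean independent exponential variables conditioned to lie in $\mathcal I$. For such weights, $T'$ is almost surely a triangulation.

**Lemma 5.1:**

(a) For any weights in $\mathcal I$, every cell of $T'$ has diameter at most $12\sqrt n$. The cells meeting a set $S$ are determined by the points of $X$ within distance $12\sqrt n$ of $S$ and their weights.

(b) For periodic $X$, truncated weights and any fixed bounded $S$, we have $EV'(S)\le2EV(S)$ and $EN'(S)\le2EN(S)$.

**Proof:**

(a) A cell comes from a function $f(v)=\exp(\alpha-|v-\theta|^2/2)$ with $f\le\xi'$ on $X$, and is the convex hull of the points where equality holds. A point of $X$ within distance $\sqrt n$ of $\theta$ shows that $\alpha\le17n/2$.

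Whenever $\alpha\le17n/2$, we have $f(v)<e^{-8n}$ outside $\theta+6\sqrt nB$. So the cell lies in this ball, and the inequalities outside the ball hold automatically. If the cell meets $S$, the ball lies within distance $12\sqrt n$ of $S$.

(b) Recover untruncated weights $\xi$ from $\xi'$ as follows. Let $q_0\le2e^{-8n}$ be the probability that an exponential variable falls outside $\mathcal I$. Independently for each $v$, with probability $q_0$, replace $\xi'_v$ by an exponential variable conditioned to lie outside $\mathcal I$.

Fix $\xi'$ and a simplex $\sigma\in T'$, with function $f$. By (3.1), $\sigma\in T$ unless the weight of one of its vertices is replaced, or some other weight is replaced by a value at most $\min(f(v),e^{-8n})$. By (5.2),

$$\sum_v\min(f(v),e^{-8n})\le e^{-6n}\sum_vf(v)^{1/4}\le e^{-6n}e^{17n/8}11^n\le e^{-n}.$$

So $\sigma\in T$ with conditional probability at least $1-2(n+1)e^{-8n}-e^{-n}\ge1/2$. This proves the claim for $N'$. For $V'$, apply the same bound to one simplex chosen for each vertex counted in $V'(S)$. ∎

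### 5.1 Integer Case

**Theorem 5.2:** For every $n\ge2$ there are a periodic triangulation $T_n$, with vertices in $Z^n$ and mesh at most $12\sqrt n$, and a number $\eta>0$, with the following property. For every unit vector $d$, the means over $x$ in a period satisfy

$$\operatorname{mean}V([x,x+d]+\eta B)\le Cn,\qquad\operatorname{mean}N([x,x+d]+\eta B)\le Cn^{3/2}.$$

In particular, for every $d$,

$$\operatorname{mesh}(T_n)\,\nu(T_n,d)\le Cn^{3/2},\qquad\operatorname{mesh}(T_n)\,\mu(T_n,d)\le Cn^2 .$$

**Proof:**

The grid satisfies (5.1). It satisfies (5.2) because each one-dimensional sum is at most $1+\sqrt{8\pi}$. Take truncated weights, and $x$ uniform in the unit cube. Theorem 4.3 and Lemmas 3.3 and 5.1 give

$$EV'([x,x+d])\le Cn,\qquad EN'([x,x+d])\le Cn^{3/2}.$$

As $\eta$ decreases from one to zero, the counts for $[x,x+d]+\eta B$ decrease to those for the segment. By Lemma 5.1(a), they are bounded by a number depending only on $n$. Hence each $d$ has an $\eta_d\in(0,1]$ for which the thickening adds at most one to each expectation.

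Cover the unit sphere by finitely many balls with centers $d_i$ and radii $\eta_{d_i}/2$, and let $\eta=\min_i\eta_{d_i}/2$. Every set $[0,d]+\eta B$ lies in one of the sets $[0,d_i]+\eta_{d_i}B$. It suffices to treat these finitely many sets.

Now choose truncated weights independently on $Z^n/PZ^n$, for an integer $P>24\sqrt n+3$, and repeat them periodically. By Lemma 5.1(a), the weights relevant to any one translate of these sets are independent. So all cells are almost surely simplexes, and the expected counts are unchanged.

The mean of a count over $[0,P)^n$ is an average of $P^n$ bounded variables, one for each unit cube. Each is independent of all but a bounded number of the others, so for fixed $n$ the variance is $O(P^{-n})$. For large $P$, Chebyshev's inequality gives a realization in which all the finitely many means are within one of their expectations. This is $T_n$. The last assertion follows from (2.1) and its analogue for $\mu$. ∎

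Theorems 2.1 and 5.2 show that the optimal value of (1.1-2) lies between $cn^{3/2}$ and $Cn^{3/2}$ whenever $X\supset Z^n$.

### 5.2 General Case

**Theorem 5.3:** Suppose that every point of $R^n$ is within distance $\rho>0$ of a point of $X$. Then there is a triangulation $T$ with vertices in $X$ such that

$$\operatorname{mesh}(T)\le24\rho,\qquad\nu(T)\le Cn^{3/2}(\log n)^{3/2}/\rho .$$

**Proof:**

Scale so that $\rho=\sqrt n/2$. Replace $X$ by a maximal subset whose points are at least $\rho$ apart. Then (5.1) holds.

Any set with this separation satisfies (5.2). The balls of radius $\sqrt n/4$ about its points have disjoint interiors, and each contains a cube of side $1/2$. Jensen's inequality on each ball gives

$$\sum_ve^{-|v-\theta|^2/8}\le2^ne^{n/128}\int_{R^n}e^{-|y|^2/8}dy\le11^n .$$

Build $T'$ from truncated weights on $X$. Its mesh is at most $12\sqrt n=24\rho$.

Given $R$, let $R'=R+14\sqrt n$, and repeat $X\cap[-R',R']^n$ with period $P=2R'+\sqrt n$. As long as some point is farther than $\sqrt n$ from the resulting set, add that point and its periodic translates. The process ends with a periodic set satisfying (5.1) and (5.2), which agrees with $X$ on the cube of half width $R+13\sqrt n$. Lemma 5.1 and Theorem 3.7 now give, for every $d$,

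$$E\int_{[-R,R]^n}V'([x,x+d])\,dx\le CP^nn(\log n)^{3/2}.$$

Here $P/(2R)\to1$. As in the preceding proof, the average over $[-R,R]^n$ has variance $O(R^{-n})$. This is summable over the integers $R$, so the average minus its expectation tends to zero almost surely.

Thus, for each $d$, almost surely $\nu(T',d)\le Cn(\log n)^{3/2}$. By Fubini's theorem, some realization satisfies this for almost every $d$. Undoing the scaling completes the proof. ∎

## 6. Application to Nonlinear Programming

The line model also governs the algorithm on smooth problems when the mesh is small. Let $\ell:R^n\to R^n$ be continuously differentiable. Let $\phi:R\to[0,1]$ be smooth, with $\phi(t)=0$ for $t\le1/4$ and $\phi(t)=1$ for $t\ge3/4$. Put

$$H(x,t)=(1-\phi(t))(x-x_0)+\phi(t)\ell(x).$$

We assume that zero is a regular value of $H$, and that the component $\Gamma$ of $H^{-1}(0)\cap\{0\le t\le1\}$ through $(x_0,0)$ is compact. Then $\Gamma$ is a continuously differentiable arc that ends at a point $(\bar x,1)$ with $\ell(\bar x)=0$.

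These assumptions hold when $\ell=\nabla g_0$, where $g_0$ has a continuous, everywhere positive definite Hessian and attains its minimum. For each $t$ there is then exactly one zero, and $\partial H/\partial x$ is nonsingular.

Triangulate $R^{n+1}$ by $\varepsilon(T_{n+1}-w)$, with $w$ uniform in a period, and let $\delta$ be the mesh. Start in the simplex containing $(x_0,0)$. Follow the zeros of the interpolant of $H$, initially upward and with the lexicographic rule [4], until $t=1$.

**Theorem 6.1:** Under these assumptions, for all sufficiently small $\varepsilon$ the algorithm stops at a point within $o(\delta)$ of $(\bar x,1)$. Moreover,

$$\limsup_{\varepsilon\to0}\ \delta\,E[\text{evaluations}]\le Cn^{3/2}\operatorname{length}(\Gamma),$$

$$\limsup_{\varepsilon\to0}\ \delta\,E[\text{pivots}]\le Cn^2\operatorname{length}(\Gamma).$$

**Proof:**

By regularity, $\Gamma$ has a compact neighborhood $U$ in the slab $0\le t\le1$ on which $|H(z)|\ge c_H\operatorname{dist}(z,\Gamma)$, for some $c_H>0$.

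Interpolation reproduces affine maps and uses convex combinations. Its error on $U$ is therefore $o(\varepsilon)$, uniformly in $w$ and whatever the shapes of the simplexes. So all zeros of the interpolant in $U$ lie within $o(\varepsilon)$ of $\Gamma$, and the path can leave $U$ only through $t=0$ or $t=1$.

Near $t=0$ the only zeros are on the line $x=x_0$, along which the path started. No simplex is repeated, and only finitely many meet $U$. Hence the path reaches $t=1$.

Cut $\Gamma$ into $k=\lceil\operatorname{length}(\Gamma)/\varepsilon\rceil$ arcs of length at most $\varepsilon$. Each is within $o(\varepsilon)$ of a segment of length $\varepsilon$, uniformly over the arcs. For small $\varepsilon$, every simplex visited thus meets the $\eta\varepsilon$-neighborhood of one of these segments, with $\eta$ from Theorem 5.2.

The segments do not depend on $w$. By that theorem, the expected numbers of evaluations and pivots are at most $Cnk$ and $Cn^{3/2}k$. Finally, $\delta\le12\varepsilon\sqrt{n+1}$. ∎

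## 7. Computational Considerations

The triangulation $T_n$ comes from an existence argument, and the constants in our proofs are large. The results concern the order of growth in $n$. They do not show a saving for problems of the sizes reported in [13].

The untruncated random triangulation of $Z^n$ can, however, be generated as the path proceeds from a given simplex. Regard $\xi_v$ as the first point of a unit Poisson process on $\{v\}\times(0,\infty)$. To reveal the process under the graph of $zp_\theta$, draw a Poisson number of points, of mean $z$, from the product distribution $p_\theta$. Give them uniform heights under the graph, and discard those that fall in a region already revealed; see Kingman [9].

To pivot out the $i$th vertex of $\sigma$, increase $s$ from zero until the graph of $f_\sigma e^{-s\lambda_i}$ meets another point of the process. This point can be found by revealing the process under the graphs of total mass $2Z_\sigma,4Z_\sigma,\dots$ in turn. The total mass is convex in $s$, so the masses used add up to at most $4\max(Z_\sigma,Z_{\sigma'})$, where $\sigma'$ is the next simplex. By (3.2), along a segment the expected number of points drawn is at most $8(n+1)$ times the expected number of simplexes met.

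Three questions are left open. First, since $\mu\ge\nu$, the least order of the number of *pivots* per mesh length lies between $n^{3/2}$ and $n^2$. Determining it is related to the conjecture of Choudhary, Kachanovich and Wintraecken [1] that Coxeter triangulations have the best possible order of simplex quality. Second, we have treated a fixed mesh, and not the continuous refinement used in [13]. Third, Theorem 6.1 requires smooth labels. For the subgradient labels of a nondifferentiable program, the computed path need not stay within $o(\delta)$ of the true one, and our argument gives no bound on its cost.

## REFERENCES

[1] Choudhary, A., S. Kachanovich and M. Wintraecken, "Coxeter Triangulations Have Good Quality," Mathematics in Computer Science, 14 (2020), 141-176.

[2] Dang, C., "The $D_1$-Triangulation of $R^n$ for Simplicial Algorithms for Computing Solutions of Nonlinear Equations," Mathematics of Operations Research, 16 (1991), 148-161.

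[3] Eaves, B.C., "Permutation Congruent Transformations of the Freudenthal Triangulation with Minimum Surface Density," Mathematical Programming, 29 (1984), 77-99.

[4] Eaves, B.C. and H. Scarf, "The Solution of Systems of Piecewise Linear Equations," Mathematics of Operations Research, 1 (1976), 1-27.

[5] Eaves, B.C. and J.A. Yorke, "Equivalence of Surface Density and Average Directional Density," Mathematics of Operations Research, 9 (1984), 363-375.

[6] Efron, B., "The Convex Hull of a Random Set of Points," Biometrika, 52 (1965), 331-343.

[7] Gusakova, A., Z. Kabluchko and C. Thäle, "The $\beta$-Delaunay Tessellation II: The Gaussian Limit Tessellation," arXiv:2101.11316, 2021.

[8] Kindler, G., R. O'Donnell, A. Rao and A. Wigderson, "Spherical Cubes and Rounding in High Dimensions," Proceedings of the 49th IEEE Symposium on Foundations of Computer Science (2008), 189-198.

[9] Kingman, J.F.C., Poisson Processes, Oxford University Press, 1993.

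[10] van der Laan, G. and A.J.J. Talman, "An Improvement of Fixed Point Algorithms by Using a Good Triangulation," Mathematical Programming, 18 (1980), 274-285.

[11] Loomis, L.H. and H. Whitney, "An Inequality Related to the Isoperimetric Inequality," Bulletin of the American Mathematical Society, 55 (1949), 961-962.

[12] Saigal, R., "Investigations into the Efficiency of Fixed Point Algorithms," in Fixed Points: Algorithms and Applications, S. Karamardian (ed.), Academic Press, New York, 1977.

[13] Saigal, R., "The Fixed Point Approach to Nonlinear Programming," Discussion Paper No. 308, Northwestern University, 1977.

[14] Todd, M.J., "On Triangulations for Computing Fixed Points," Mathematical Programming, 10 (1976), 322-346.

[15] Todd, M.J. and L. Tunçel, "A New Triangulation for Simplicial Algorithms," SIAM Journal on Discrete Mathematics, 6 (1993), 167-180.

[16] Zuyev, S., "Stopping Sets: Gamma-Type Results and Hitting Properties," Advances in Applied Probability, 31 (1999), 355-366.
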